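\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\newtheorem{remark}{\bf \ \ Remark}
\newtheorem{theorem}{\bf \ \ Theorem}
\newtheorem{lemma}{\bf \ \ Lemma}
\newtheorem{assumption}{\bf \ \ Assumption}

\begin{document}
\title{Controller Redesigns Versus Peak Transient in Output-Feedback Stabilization of Unknown Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how large the signals must become while a stabilizing output-feedback controller is learned from one noisy input-output trajectory, when the linear control law may be redesigned only $r$ times. The plant order is unknown and unrestricted. It is known only that some controller attains closed-loop gain $\Gamma$ at decay rate $\epsilon\le1$, which corresponds to a settling time $H=\epsilon^{-1}\ln\Gamma$. For fixed numbers of inputs and outputs, $\Gamma$ above an absolute constant, and deterministic learners that fix the length of each data batch when it starts, the logarithm of the minimax peak equals $\ln\Gamma\cdot\min_{s\le r}sH^{1/s}$ up to constant factors. For fixed $\Gamma$, learning from one batch therefore costs a peak exponential in $H$, a second batch lowers the exponent to $\sqrt H$, and a polynomial peak is attainable exactly when $r$ is at least of order $\ln H$. The upper bound is attained by a stabilizing policy iteration that applies its intermediate policies to the real plant and consists of convex programs and power series arithmetic. For small $r$, the exponent $H^{1/r}$ is also shown to be necessary for randomized and event-triggered learners.
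\end{abstract}

\section{Introduction}
Policy iteration (PI) \cite{hewer} has to be started from a stabilizing policy, and for an unknown plant that policy must itself be learned. A successful approach is to shrink the plant to a scale at which it is stable, and then to raise the scale while the policy is improved \cite{lamperski,perdomo,pang}. Li and Dong \cite{lidong} brought this stabilizing PI (SPI) to discrete-time (DT) plants whose states cannot be measured. Their algorithm records one batch of data from the unstable plant and runs all iterations on that batch. Its intermediate policies stabilize only a virtual plant and are never applied to the real one. This note asks what is gained by applying such policies, and how many of them have to be applied. The cost of learning is measured by the largest input or output that the real plant has to endure.

Most transient bounds for learning to stabilize assume that the state is measured. The bounds in \cite{chenhazan,ghai} are exponential in the plant order, and those in \cite{hu,zhang1} are exponential in the number of unstable modes. Partial observation is listed as a future direction in \cite{ghai}. For partially observed plants, \cite{zhang2} obtains a sample complexity that does not depend on the order, using open-loop experiments, resets, and a small-gain condition on the stable part. The transient bound in \cite{sun} is exponential in the number of given candidate controllers. To our knowledge, no earlier work determines the minimax peak for plants of unknown order under output feedback, or its dependence on the number of redesigns.

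Several known ideas are used below. Besides the scale homotopy of SPI, the algorithm alternates closed-loop identification with robust redesign, as in the windsurfer approach \cite{lee}. Probes of geometrically increasing size come from \cite{chenhazan,ghai}. The closed loop is described by a parallel projection \cite{dgs}, and the design step is a finite-horizon form of the input-output parameterization \cite{furieri}. Geometric batch schedules and the exponent $1/r$ are familiar from batched bandits \cite{perchet}.

Suppose that some unknown controller attains gain $\Gamma$ at decay rate $\epsilon\in(0,1]$, in the sense of Assumption \ref{A1}, where $\Gamma$ exceeds an absolute constant. Put
\begin{equation}\label{Phi}
H=\frac{\ln\Gamma}{\epsilon},\qquad \Phi_r(H)=\min_{s\in\mathbb N,\ 1\le s\le r}sH^{1/s}.
\end{equation}
For fixed numbers of inputs and outputs, the contributions are the following.

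(1). An on-line output-feedback SPI algorithm is given that knows $\Gamma$, $\epsilon$ and a disturbance bound, but not the plant order. With at most $r$ redesigns and $O(H)$ samples of one trajectory, it returns a finite-memory controller with gain $2\Gamma$ at decay rate $\epsilon/2$. Its peak is at most $\Gamma^{O(\Phi_r(H))}$ (Theorem \ref{T1}).

(2). Every deterministic learner with at most $r$ redesigns that fixes the length of each batch when it starts has worst-case peak at least $\Gamma^{\Omega(\Phi_r(H))}$ (Theorem \ref{T2}). Time-varying linear laws and arbitrary probing signals are allowed. The two bounds match uniformly in $\Gamma$, $\epsilon$ and $r$. This includes $r=\infty$, which covers all deterministic causal controllers.

(3). If $r+1\le\Gamma^{1/16}$ and $H\ge2^{r+3}$, randomization and event-triggered redesigns do not remove the exponent $H^{1/r}$, even when the order is known (Theorem \ref{T3}). In particular, every method that learns from one batch collected under a linear law, such as that of \cite{lidong}, has a worst-case peak exponential in $H$.

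{\it Notations:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $e_i$ is the $i$th unit vector. A sequence of vectors or matrices $h[0],h[1],\ldots$ is identified with the formal power series $h=\sum_kh[k]z^k$, so that $z$ is the unit delay. A prime on a series denotes $d/dz$. For $c>0$, $\|h\|_c=\sup_{|z|<c}\|h(z)\|$, which is taken to be infinite if the series does not converge in this disc. The spectral norm of the lower triangular block Toeplitz matrix with blocks $c^{i-k}h[i-k]$, $0\le k\le i<T$, is denoted by $\|h\|_{c,T}$, and $\|h\|_{c,0}=0$. The symbols $\kappa,\kappa_1,\kappa_2,\kappa_3,\Gamma_0$ denote positive absolute constants.

\section{Problem and Preliminaries}
\subsection{Problem Formulation}
Consider the real DT plant
\begin{equation}\label{plant}
x[k+1]=Ax[k]+B(u[k]-d_u[k]),\qquad y[k]=Cx[k]+d_y[k],\qquad x[0]=0,
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The matrices and the order $n$ are unknown, and only $u$ and $y$ are available. Put $\mu=m+p$, and let $w=(u,y)$ and $d=(d_u,d_y)$ be the stacked column vectors. The disturbance is arbitrary subject to $|d[k]|\le1$. With $G=zC(I-zA)^{-1}B$, equation \eqref{plant} says that $w-d$ belongs to the graph $\mathcal G=\{(h,Gh)\}$, where $h$ ranges over all formal series.

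A {\it policy} is a real series $L=[L_u\ \ L_y]$ of size $m\times\mu$ with $L_u[0]$ invertible. It acts through $Lw=0$, that is, $u=-Ky$ with $K=L_u^{-1}L_y$. Its closed-loop map is
\begin{equation}\label{Pi}
\Pi=\begin{bmatrix}I\\G\end{bmatrix}(I+KG)^{-1}\begin{bmatrix}I&K\end{bmatrix}.
\end{equation}
This is the projection onto $\mathcal G$ along $\ker L$. If a reference $v$ is added and $L(w-v)\equiv0\bmod z^t$, then
\begin{equation}\label{loop}
w\equiv\Pi v+(I-\Pi)d\mod z^t.
\end{equation}

\begin{assumption}\label{A1}
The plant \eqref{plant} is controllable and observable. Numbers $\Gamma$ and $\epsilon\in(0,1]$ are known such that the closed-loop map $\Pi_*$ of some unknown policy satisfies $\|\Pi_*\|_R\le\Gamma$, where $R=e^{\epsilon}$.
\end{assumption}

Every controllable and observable plant satisfies this bound for some $\Gamma$. The number $1/\|\Pi\|_1$ is the usual coprime factor stability margin \cite{glover}. Since $\|\Pi_*[k]\|\le\Gamma e^{-\epsilon k}$, the number $H$ in \eqref{Phi} is a settling time.

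\begin{remark}\label{R1}
A nonzero initial state and a bounded process noise $\xi$ can be absorbed into $d$. Choose $K_x$ with $A-BK_x$ nilpotent, and let $\bar x[k+1]=(A-BK_x)\bar x[k]+\xi[k]$ and $\bar x[0]=x[0]$. Then $x-\bar x$ obeys \eqref{plant} with the bounded disturbance $d+(-K_x\bar x,C\bar x)$. A known disturbance bound other than $1$ only rescales the signals.
\end{remark}

A {\it learner with $r$ redesigns} works in batches, which start at times $0=k_0<k_1<\cdots$. At time $k_i$ it has seen $y[0],\ldots,y[k_i]$. By an arbitrary deterministic rule, it then chooses $k_{i+1}\le\infty$ and an affine law
\begin{equation}\label{affine}
u[k]=\bar u[k]+\sum_{l\le k}K[k,l]\,y[l],\qquad k_i\le k<k_{i+1}.
\end{equation}
The finite times among $k_1,k_2,\ldots$ are the {\it redesign times}, and there may be at most $r$ of them. Thus $r=1$ describes an experiment followed by the deployment of a learned linear controller, while $r=\infty$ allows every deterministic causal controller.

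{\bf Problem 1.} {\it Determine the minimax peak
\begin{equation}\label{minimax}
\mathcal M_r=\inf_{\text{learner}}\ \sup_{\text{plant},\,d}\ \sup_{k\ge0}|w[k]|
\end{equation}
over learners with $r$ redesigns, plants satisfying Assumption \ref{A1}, and disturbances with $|d[k]|\le1$. Design a learner that attains it up to a constant factor in the exponent.}

Three difficulties have to be met: (i) evaluating a policy that does not yet stabilize the plant, without a reset; (ii) improving it from finitely many noisy samples, without a bound on $n$; and (iii) showing that the transients of successive batches multiply, whatever the learner does. The first two are treated in Section \ref{S3} and the third in Section \ref{S4}.

\subsection{Preliminaries on Scaled Norms}
The series $G(cz)$ is the transfer function of the virtual plant $(cA,cB,C)$. The radius $c$ is therefore the cumulative scale coefficient of SPI \cite{lidong}, and $\|\Pi\|_c$ is the closed-loop gain of the virtual plant. The next lemma relates this gain to finite data.

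\begin{lemma}\label{L1}
Let $h$ be a real matrix series and $0<c\le\bar c$.

(i). $\|h\|_{c,T}=\min\{\|g\|_c:g\equiv h\bmod z^T\}$. A real minimizer exists and is called a {\it minimal extension} of $h\bmod z^T$ at radius $c$.

(ii). $\|\cdot\|_{c,T}$ is submultiplicative and nondecreasing in $c$ and $T$. Moreover,
\begin{gather*}
\max_{k<T}c^k\|h[k]\|\le\|h\|_{c,T}\le\sum_{k<T}c^k\|h[k]\|,\\
\|(z/c)^th\|_{c,t+T}=\|h\|_{c,T},\qquad \|h\|_{\bar c,T}\le(\bar c/c)^T\|h\|_{c,T}.
\end{gather*}

(iii). $\|h\|_c\le\|h\|_{\bar c,T}+2(c/\bar c)^T\|h\|_{\bar c}$.
\end{lemma}

{\it Proof.} Part (i) is the matrix Carath\'eodory--Fej\'er theorem \cite{foias}. Averaging $g(z)$ with $\overline{g(\bar z)}$ makes the minimizer real. In (ii), monotonicity follows from (i), the last inequality follows by a diagonal similarity, and the rest is read off the Toeplitz matrix. For (iii), let $g$ be a minimal extension at radius $\bar c$. The series $h-g$ is divisible by $z^T$ and $\|h-g\|_{\bar c}\le2\|h\|_{\bar c}$, so the Schwarz lemma applies. $\Box$

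\section{On-Line Output-Feedback SPI Method}\label{S3}
A policy that stabilizes the virtual plant at scale $Re^{-a}$ limits the growth rate of the real plant to $a$. Applying it for a time of order $q\ln\Gamma/a$ costs a factor $\Gamma^{O(q)}$. By Lemma \ref{L1}(iii), data of that length are enough to reach the scale $Re^{-a/q}$. This section turns these observations into an algorithm.

Assume $\Gamma\ge128$. Let $s$ attain the minimum in \eqref{Phi}, and put $q=(4H)^{1/s}$. Since $sH^{1/s}$ is increasing for $s\ge\ln H$, we have $s\le\lceil\ln H\rceil\le\ln(4H)$ and $q\ge e$. Define
\begin{equation}\label{par}
\begin{gathered}
a_j=2q^{-j}\ln\Gamma,\qquad c_j=Re^{-a_j},\qquad T_j=\lceil8q^{j+1}\rceil,\qquad k_0=0,\qquad k_{j+1}=k_j+\mu T_j,\\
\Lambda_j=14\mu\Gamma^9e^{a_jT_j},\qquad M_0=k_sR^{k_s},\qquad M_{j+1}=7\Gamma\Lambda_j^{\mu}e^{a_jk_{j+1}}M_j.
\end{gathered}
\end{equation}
Then $c_s=e^{\epsilon/2}$. From $8q^{j+1}\le T_j\le9q^{j+1}$ and $k_{j+1}\le18\mu q^{j+1}$, we obtain
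\begin{equation}\label{parb}
a_{j+1}T_j\ge16\ln\Gamma,\qquad a_jT_j\le18q\ln\Gamma,\qquad a_jk_{j+1}\le36\mu q\ln\Gamma,\qquad k_s\le72\mu H.
\end{equation}
The $j$th policy is denoted by $L^j$ and its closed-loop map by $\Pi^j$. The algorithm maintains
\begin{equation}\label{inv}
\|\Pi^j\|_{c_j}\le2\Gamma,\qquad \|w\|_{R,k_j}\le M_j.
\end{equation}

\subsection{Policy Evaluation by Input-Output Data}
Let $\bar v^j$ be a minimal extension of the recorded data $w\bmod z^{k_j}$ at radius $R$, with $\bar v^0=0$. For $k_j\le k<k_{j+1}$, apply the law $L^j(w-v^j)=0$ with
\begin{equation}\label{probe}
v^j=\bar v^j+M_j\sum_{i=1}^{\mu}\Lambda_j^i\,(z/c_j)^{k_j+(i-1)T_j}e_i.
\end{equation}
This law has the form \eqref{affine}. Because $v^j\equiv w\bmod z^{k_j}$, its equation also holds before time $k_j$. Hence \eqref{loop} describes the whole trajectory before $k_{j+1}$, as if $L^j$ had been in use from the start.

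({\it Policy Evaluation:}) The $i$th column of the estimate $\tilde\Pi^j$ is a polynomial $h$ of degree less than $T_j$ that minimizes
\begin{equation}\label{eval}
\big\|w-M_j\Lambda_j^i\,(z/c_j)^{k_j+(i-1)T_j}h\big\|_{c_j,\,k_j+iT_j}.
\end{equation}

\begin{lemma}\label{L2}
If \eqref{inv} holds for some $j<s$, then $\|\tilde\Pi^j-\Pi^j\|_{R,T_j}\le\Gamma^{-8}$ and $\|w\|_{R,k_{j+1}}\le M_{j+1}$.
\end{lemma}

{\it Proof.} We have $\|\bar v^j\|_{c_j}\le M_j$ and $\|d\|_{c_j,k_s}\le M_0\le M_j$. The probes after the $i$th one vanish modulo $z^{k_j+iT_j}$. By \eqref{loop}, the value of \eqref{eval} at $h=\Pi^je_i\bmod z^{T_j}$ is therefore at most
\[
2\Gamma M_j\sum_{l=0}^{i-1}\Lambda_j^l+3\Gamma M_j\le7\Gamma M_j\Lambda_j^{i-1}.
\]
The value at the minimizer is no larger. The triangle inequality and Lemma \ref{L1}(ii) give $\|(\tilde\Pi^j-\Pi^j)e_i\|_{c_j,T_j}\le14\Gamma/\Lambda_j$. Summing over the columns and passing to radius $R$ gives the error bound $14\mu\Gamma e^{a_jT_j}/\Lambda_j=\Gamma^{-8}$. In the same way $\|w\|_{c_j,k_{j+1}}\le7\Gamma M_j\Lambda_j^\mu$, and passing to radius $R$ costs a factor $e^{a_jk_{j+1}}$. $\Box$

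\subsection{Policy Improvement and Realization}
({\it Policy Improvement:}) Find a $\mu\times\mu$ series $X\bmod z^{T_j}$ that satisfies the convex constraints
\begin{equation}\label{impr}
\begin{gathered}
X[0]=\begin{bmatrix}I_m&K_0\\0&0\end{bmatrix}\text{ for some }K_0,\qquad \|X\|_{R,T_j}\le\Gamma,\\
\|(I-\tilde\Pi^j)X\|_{R,T_j}\le2\Gamma^{-7},\qquad \|(I-X)\tilde\Pi^j\|_{R,T_j}\le2\Gamma^{-7}.
\end{gathered}
\end{equation}
Then replace $X$ by a minimal extension at radius $R$, so that $\|X\|_R\le\Gamma$. Put $c=Re^{-a_{j+1}/2}$.

\begin{lemma}\label{L3}
Under Assumption \ref{A1} and \eqref{inv}, problem \eqref{impr} is feasible. For every solution $X$ there is a projection $\Pi^\flat$ onto $\mathcal G$ with $\|X-\Pi^\flat\|_c\le\Gamma^{-4}$.
\end{lemma}

{\it Proof.} Both $\Pi^j$ and $\Pi_*$ project onto $\mathcal G$, so $\Pi^j\Pi_*=\Pi_*$ and $\Pi_*\Pi^j=\Pi^j$. By Lemma \ref{L2}, $\Pi_*$ is feasible. By the same lemma, for every solution $X$ the series $(I-\Pi^j)X$ and $(I-X)\Pi^j$ have $\|\cdot\|_{R,T_j}$ at most $4\Gamma^{-7}$.

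Put $\Pi^\flat=\Pi_*+\Pi_*X(I-\Pi_*)$. It maps into $\mathcal G$ and is the identity on $\mathcal G$. Moreover,
\begin{align*}
X-\Pi^\flat&=(I-\Pi_*)X-\Pi_*(I-X)\Pi_*\\
&=(I-\Pi_*)(I-\Pi^j)X-\Pi_*(I-X)\Pi^j\Pi_*.
\end{align*}
The first line gives $\|X-\Pi^\flat\|_R\le4\Gamma^3$, and the second gives $\|X-\Pi^\flat\|_{R,T_j}\le8\Gamma^{-5}$. By \eqref{parb}, $(c/R)^{T_j}\le\Gamma^{-8}$. Lemma \ref{L1}(iii) yields $\|X-\Pi^\flat\|_c\le16\Gamma^{-5}\le\Gamma^{-4}$. $\Box$

The projection $\Pi^\flat$ is unknown, so the next policy has to be obtained from $X$ alone. This is done with the standard formula for the idempotent near $X$ and a form of Kato's transport equation \cite[Ch.~II]{kato}.

({\it Policy Realization:}) Define $P$ by the binomial series, and the $m\times\mu$ series $V$ by the differential equation, in
\begin{equation}\label{real}
P=\tfrac12I+\big(X-\tfrac12I\big)\big(I-4(X-X^2)\big)^{-1/2},\qquad V'=VP',\qquad V[0]=[I_m\ \ K_0].
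\end{equation}
Let $L^{j+1}$ be the Taylor polynomial of $V$ of degree
\begin{equation}\label{ell}
\ell_{j+1}=\big\lceil20\,\Gamma a_{j+1}^{-1}\ln(3+4/a_{j+1})\big\rceil.
\end{equation}

\begin{lemma}\label{L4}
Under the hypotheses of Lemma \ref{L3}, $\|\Pi^{j+1}\|_{c_{j+1}}\le2\Gamma$. Moreover, $\Pi^{j+1}=WL^{j+1}$ for a series $W$ with $\|W\|_{c_{j+1}}<\infty$.
\end{lemma}

{\it Proof.} With $Z=X-\Pi^\flat$, we have $X-X^2=Z-Z\Pi^\flat-XZ$, so $\|X-X^2\|_c\le3\Gamma^{-3}$. The binomial series in \eqref{real} thus converges, $\|P-X\|_c\le13\Gamma^{-2}$, and $\|P\|_c\le2\Gamma$. The identity $(2X-I)^2=I-4(X-X^2)$ gives $P^2=P$. Since $X[0]$ is idempotent, $P[0]=X[0]$.

Define $U$ by $U'=P'U$ and $U[0]=[I_m\ \ 0]^\top$. Both $UV$ and $P$ solve the linear equation $Y'=P'Y+YP'$ with $Y[0]=X[0]$, so $UV=P$. Cauchy's estimate gives $\|P'(z)\|\le2\Gamma/(c-|z|)$. Gronwall's inequality along radii then gives
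\[
\|U(z)\|\le(1-|z|/c)^{-2\Gamma},\qquad \|V(z)\|\le\Gamma(1-|z|/c)^{-2\Gamma}.
\]
Write $a=a_{j+1}$ and $\nu=(1-e^{-a/4})^{-1}\le1+4/a$. Bound the coefficients of $V$ on the circle of radius $ce^{-a/4}$, and sum the tail at radius $c_{j+1}=ce^{-a/2}$. By \eqref{ell},
\[
\|U(V-L^{j+1})\|_{c_{j+1}}\le\Gamma\nu^{4\Gamma+1}e^{-a\ell_{j+1}/4}\le\Gamma e^{-(\Gamma-1)}\le\Gamma^{-2}.
\]
Hence $\Delta=UL^{j+1}-\Pi^\flat$ satisfies $\|\Delta\|_{c_{j+1}}\le15\Gamma^{-2}$. Put $W=\Pi^\flat(I+\Delta)^{-1}U$. Since $UL^{j+1}=(I+\Delta)\Pi^\flat+\Delta(I-\Pi^\flat)$,
\[
WL^{j+1}=\Pi^\flat+\Pi^\flat(I+\Delta)^{-1}\Delta(I-\Pi^\flat).
\]
The right side is the identity on $\mathcal G$, and the left side vanishes on $\ker L^{j+1}$. Therefore both equal $\Pi^{j+1}$. Finally, $\|\Pi^{j+1}\|_{c_{j+1}}\le\Gamma+1+2\Gamma\cdot2\cdot15\Gamma^{-2}\cdot2\Gamma=\Gamma+121\le2\Gamma$. $\Box$

\subsection{Stability and Peak Analysis}
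\begin{algorithm}[!h]
\caption{On-Line Output-Feedback SPI with at Most $r$ Redesigns}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} Compute $s$ and the parameters \eqref{par} from $\Gamma,\epsilon,r$. Set $L^0=[I_m\ \ 0]$.
\FOR{$j=0,\ldots,s-1$}
\STATE For $k_j\le k<k_{j+1}$, apply $L^j(w-v^j)=0$ to the plant, with $v^j$ from \eqref{probe}.
\STATE Compute $\tilde\Pi^j$ from \eqref{eval} and $X$ from \eqref{impr}.
\STATE Compute $L^{j+1}$ from \eqref{real} and \eqref{ell}.
\ENDFOR
\STATE For all $k\ge k_s$, apply $L^s(w-v^s)=0$ with $v^s=\sum_{k<k_s}w[k]z^k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T1}
Let $1\le r\le\infty$, and let Assumption \ref{A1} hold with $\Gamma\ge128$. Algorithm \ref{alg} makes at most $r$ redesigns, the last one at time $k_s\le72\mu H$. For every disturbance with $|d[k]|\le1$, the following statements hold.

(i). $\|\Pi^s\|_{e^{\epsilon/2}}\le2\Gamma$, and the loop formed by the plant and the finite-memory controller $L^sw=0$ has spectral radius at most $e^{-\epsilon/2}$ ({\it Stability}).

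(ii). $\ln\sup_k|w[k]|\le\kappa_1\mu\ln(\mu\Gamma)\,\Phi_r(H)$ ({\it Peak}).
\end{theorem}

{\it Proof.} The first block column of $\Pi_*$ has the form $(S,GS)$ with $S[0]=I$ and $(GS)[0]=0$. For $|z|\le c_0=R\Gamma^{-2}$, the Schwarz lemma gives $\|S(z)-I\|\le2/\Gamma$ and $\|(GS)(z)\|\le1/\Gamma$. Thus $\|G\|_{c_0}\le1$ and $\|\Pi^0\|_{c_0}\le2$, so \eqref{inv} holds for $j=0$. By Lemmas \ref{L2}--\ref{L4}, it holds for all $j\le s$.

Proof of (i). The gain bound is \eqref{inv} for $j=s$. Consider a free response of the final loop, from any plant state and any contents of the controller memory. By Remark \ref{R1}, it satisfies $w-d\in\mathcal G$ for a polynomial $d$. Also $L^sw$ is a polynomial. By Lemma \ref{L4}, $w=WL^sw+(I-\Pi^s)d$ has finite norm at radius $c_s$, so $w[k]=O(e^{-\epsilon k/2})$. Observability gives the same rate for $x[k]$.

Proof of (ii). By (i), $\sum_k\|\Pi^s[k]\|\le2\Gamma/(1-e^{-\epsilon/2})\le6\Gamma/\epsilon$. Since $|v^s[k]|\le M_s$, equation \eqref{loop} gives
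\[
\sup_k|w[k]|\le1+6\Gamma\epsilon^{-1}(M_s+1).
\]
By \eqref{par} and \eqref{parb}, $\ln M_0\le\ln(72\mu H)+72\mu\ln\Gamma$ and
\[
\ln(M_{j+1}/M_j)\le\ln(7\Gamma)+\mu\ln(14\mu\Gamma^9)+54\mu q\ln\Gamma.
\]
Sum over $j<s$, and use $s\le sq\le4\Phi_r(H)$ and $\ln(1/\epsilon)\le\ln H\le\Phi_r(H)$. $\Box$

\begin{remark}
The final controller is a static gain on the current output and the last $\ell_s$ inputs and outputs. Apart from the direct term, this is the filter structure of \cite{lidong} with a nilpotent filter matrix, whose size is set by $\Gamma$ and $\epsilon$ instead of $n$. Only finitely many coefficients of each minimal extension are used. By Lemma \ref{L1}(i), they can be found by minimizing a Toeplitz norm. Every step is therefore a semidefinite program or a coefficient recursion whose dimensions are polynomial in $\mu$, $\Gamma$ and $H$.
\end{remark}

\section{Optimality of the Redesign Trade-Off}\label{S4}
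The lower bound is proved by giving the plant a new unstable mode whenever the learner has committed to a batch. The mode does not affect the data seen so far, but it has been excited by the earlier transients. We first show that arbitrarily many such modes can be inserted without violating Assumption \ref{A1}.

It suffices to take $m=p=1$, since further inputs and outputs can be left disconnected. In this section every signal and transfer function $h(z)$ is replaced by $h(Rz)$. Affine laws remain affine, Assumption \ref{A1} becomes $\|\Pi_*\|_1\le\Gamma$, and a peak bound $M$ becomes $|w[k]|\le e^{\epsilon k}M$. We write $\langle h\rangle_T=\|h\|_{1,T}$.

\subsection{Plants with Hidden Modes}
Fix $\lambda\ge10$ and $\eta=10^{-3}$, and put $\tau_0=1$ and $F_0=(1,0)^\top$. For $j\ge1$, choose an integer $\tau_j\ge4\tau_{j-1}$, a number $b_j\in[\eta,2\eta]$, and a complex number $\zeta_j$ with $|\zeta_j|=e^{-\alpha_j}$, where $\alpha_j=\lambda/\tau_j$. Define $F_j=(D_j,N_j)^\top$ by
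\begin{equation}\label{F}
\beta_j=\frac{(\zeta_j-z)(\bar\zeta_j-z)}{(1-\bar\zeta_jz)(1-\zeta_jz)},\qquad
F_j=\big(\beta_jI+b_jz^{\tau_j}(1-\beta_j)\Omega_j\big)F_{j-1}.
\end{equation}
Here $\Omega_j=e_2e_1^\top$ if $|D_{j-1}(\zeta_j)|\ge|N_{j-1}(\zeta_j)|$, and $\Omega_j=e_1e_2^\top$ otherwise. Each $F_j$ is real rational and analytic on the closed unit disc, with $D_j[0]\ne0$ and $N_j[0]=0$. Hence $G_j=N_j/D_j$ has a minimal realization \eqref{plant}. Its graph consists of the products $F_jf$, where $f$ is a formal series.

\begin{lemma}\label{L5}
There is an absolute constant $\kappa_2\ge1$ with the following property. For every $J$ and all the choices above, there is a policy $L$ with
\[
LF_J=1,\qquad \|F_JL\|_1\le e^{\kappa_2\lambda},\qquad \|L\|_1\le2^Je^{\kappa_2\lambda}.
\]
In particular, $G_J$ satisfies Assumption \ref{A1} when $\Gamma=e^{\kappa_2\lambda}$.
\end{lemma}

{\it Proof.} {\it Step 1: pointwise estimates.} Write $|z|=e^{-\sigma}$ with $\sigma\ge0$. Each of the two Blaschke factors of $\beta_j$ has modulus at least
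\[
\frac{\big||\zeta_j|-|z|\big|}{1-|\zeta_j||z|}=\frac{\sinh(|\alpha_j-\sigma|/2)}{\sinh((\alpha_j+\sigma)/2)}.
\]
For $0\le t_1\le t_2$ we have $\sinh t_1/\sinh t_2\ge e^{t_1-t_2}t_1/t_2$, by concavity of $1-e^{-2t}$. Thus
\begin{equation}\label{beta}
|\beta_j(z)|\ge e^{-2\min(\alpha_j,\sigma)}\Big(\frac{\alpha_j-\sigma}{\alpha_j+\sigma}\Big)^2.
\end{equation}
Also $|\beta_j'|\le2\coth(\alpha_j/2)\le2+4/\alpha_j\le\tau_j$ on the closed disc, because $\tau_j\ge4$ and $\lambda\ge10$.

Call an index $j\ge1$ {\it critical} at $z$ if $\alpha_j/2<\sigma<2\alpha_j$. At most one index is critical. Put $g_j=b_jz^{\tau_j}(1-\beta_j)/\beta_j$. If $j$ is not critical, then $|\beta_j|\ge|z|^2/9$ by \eqref{beta}, and hence
\begin{equation}\label{g}
|g_j|\le0.036\,e^{-\tau_j\sigma/2},\qquad |g_j'|\le2\eta(18+81)\tau_j\le0.2\,\tau_j.
\end{equation}
Let $\Psi_j=F_j/(\beta_1\cdots\beta_j)$, so that $\Psi_j=(I+g_j\Omega_j)\Psi_{j-1}$. Consider the decreasing annuli $\mathcal A_j=\{0\le\sigma\le\alpha_j/2\}$, with $\alpha_0=\lambda$. On $\mathcal A_j$, the function $\Psi_j$ is analytic, has no zero, and satisfies
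\begin{equation}\label{lip}
|\Psi_j'|\le\tau_j|\Psi_j|.
\end{equation}
Indeed, by \eqref{g} and induction, $|\Psi_j'|/|\Psi_j|\le(1.036\,\tau_{j-1}+0.2\,\tau_j)/0.964\le\tau_j$.

Now fix $z$ with $0<\sigma<\infty$, and let $\omega_z$ be the harmonic measure of the unit disc at $z$. Steps 2 and 3 bound
\[
\gamma_j=\int\ln\frac{|F_j|}{|F_{j-1}|}\,d\omega_z-\ln\frac{|F_j(z)|}{|F_{j-1}(z)|}
\]
from above. They also show, by induction on $j$, that $F_j(z)\ne0$.

{\it Step 2: noncritical indices.} Put $\delta_j=\min(\alpha_j/\sigma,\sigma/\alpha_j)\le1/2$. Since $\alpha_j\le\alpha_{j-1}/4$, the sums over noncritical indices satisfy
\[
\sum\sqrt{\delta_j}\le3,\qquad \sum\alpha_j\le\lambda/3,\qquad \sum\sqrt{\alpha_j}\le\sqrt\lambda.
\]
Write $\ln(|F_j|/|F_{j-1}|)=\ln|\beta_j|+\phi_j$. Then $|\phi_j|\le2|g_j|$ at $z$ and on $\mathcal A_j$. On the unit circle $|\beta_j|=1$, and \eqref{beta} gives $-\ln|\beta_j(z)|\le2\alpha_j+6\delta_j$.

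Suppose first that $\alpha_j\le\sigma/2$. Then $|\phi_j(z)|\le e^{-\lambda/(2\delta_j)}\le\delta_j$ by \eqref{g}. On the circle $|\phi_j|\le|1-\beta_j|$, and the mean of $|1-\beta_j|^2$ is $2-2\beta_j(0)\le4\alpha_j$. The Poisson kernel at $z$ is at most $1+2/\sigma$. By the Cauchy--Schwarz inequality, $\int\phi_j\,d\omega_z\le2\sqrt{\alpha_j}+3\sqrt{\delta_j}$.

Suppose next that $\alpha_j\ge2\sigma$, so that $z\in\mathcal A_j$. On $\mathcal A_j$ we have $\phi_j=\ln|\Psi_j|-\ln|\Psi_{j-1}|$, whose gradient is at most $2\tau_j$ by \eqref{lip}. Move from $z$ radially to the circle, and then along the circle by an angle $\vartheta$. This changes $\phi_j$ by at most
\[
\min\{1,2\tau_j(\sigma+|\vartheta|)\}\le\sqrt{2\tau_j}\,\big(\sqrt\sigma+\sqrt{|\vartheta|}\big).
\]
If $\vartheta$ has the Cauchy distribution of scale $\sigma$, the end point has law $\omega_z$, and $\sqrt{|\vartheta|}$ has mean $\sqrt{2\sigma}$. Thus $\int\phi_j\,d\omega_z-\phi_j(z)\le4\sqrt{\tau_j\sigma}=4\sqrt{\lambda\delta_j}$.

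Altogether, the noncritical $\gamma_j$ sum to at most $2\lambda/3+30+14\sqrt\lambda\le10\lambda$.

{\it Step 3: the critical index.} On the circle, $0.96\le|F_j|/|F_{j-1}|\le1.04$, so the integral in $\gamma_j$ is at most $1$. At $z$, the matrix in \eqref{F} has determinant $\beta_j(z)^2$ and norm at most $2$. If $|\beta_j(z)|\ge e^{-4\lambda}$, it follows that $|F_j(z)|\ge\frac12e^{-8\lambda}|F_{j-1}(z)|$.

Otherwise, one of the points $\zeta\in\{\zeta_j,\bar\zeta_j\}$ satisfies
\[
|z-\zeta|\le e^{-2\lambda}|1-\bar\zeta z|\le e^{-2\lambda}(2\alpha_j+|z-\zeta|),
\]
so $|z-\zeta|\le4\alpha_je^{-2\lambda}$. Since $|\zeta|-|\zeta|^2\ge\alpha_je^{-\lambda/2}$, all points of the segment from $\zeta$ to $z$ have modulus at least $|\zeta|^2$. The segment thus lies in $\mathcal A_{j-1}$. As $\tau_{j-1}|z-\zeta|\le\lambda e^{-2\lambda}$, inequality \eqref{lip} and Gronwall's inequality give
\[
|\Psi_{j-1}(z)-\Psi_{j-1}(\zeta)|\le0.1\,|\Psi_{j-1}(\zeta)|.
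\]
By the choice of $\Omega_j$ and because $F_{j-1}$ is real, $|\Omega_j\Psi_{j-1}(\zeta)|\ge|\Psi_{j-1}(\zeta)|/\sqrt2$. Hence $|\Omega_jF_{j-1}(z)|\ge|F_{j-1}(z)|/2$. Using $|z|^{\tau_j}\ge e^{-2\lambda}$ and $|1-\beta_j(z)|\ge1/2$ in \eqref{F}, we obtain
\[
|F_j(z)|\ge\big(\tfrac14\eta e^{-2\lambda}-e^{-4\lambda}\big)|F_{j-1}(z)|\ge e^{-4\lambda}|F_{j-1}(z)|.
\]
In both cases $\gamma_j\le8\lambda+2\le10\lambda$.

{\it Step 4: the policy.} Let $O$ be the outer function with $|O|=|F_J|$ on the circle and $O(0)>0$. It has real coefficients, and $|O|\ge2^{-J}$. Since $\ln|O(z)|-\ln|F_J(z)|=\sum_{j\le J}\gamma_j$ and $\ln|F_J|$ is subharmonic, we have $e^{-20\lambda}\le|F_J/O|\le1$ in the disc, by continuity also at $z=0$.

We use the corona theorem with polynomial bounds \cite{carleson}, \cite[Ch.~VIII]{garnett}: if $h$ is a $\mathbb C^2$-valued analytic function with $\delta\le|h|\le1$ in the unit disc, then there is an analytic row $L_0$ with $L_0h=1$ and $\|L_0\|_1\le\kappa\delta^{-\kappa}$. Apply it to $h=F_J/O$, make $L_0$ real by averaging, and put $L=L_0/O$. The three stated relations follow. Since $N_J[0]=0$, the first entry of $L[0]$ is nonzero, so $L$ is a policy. Its closed-loop map is $F_JL$, the projection onto the graph of $G_J$ along $\ker L$. $\Box$

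\subsection{Growth Within One Batch}
Fix a learner and a disturbance $d$. For the run on the plant $G_j$, define the formal series $f_j$ by $w-d=F_jf_j$.

\begin{lemma}\label{L6}
Let $F_{j-1}$ be given, let $t\ge\tau_{j-1}$ be an integer, and put $\tau_j=4t$. Let $T\ge\tau_j$ be an integer such that the run on $G_{j-1}$ has no redesign time in $[\tau_j,T)$. Then $\zeta_j$ and $b_j$ can be chosen so that
\begin{equation}\label{grow}
\langle f_j\rangle_T\ge e^{\lambda T/(8t)}\langle f_{j-1}\rangle_t.
\end{equation}
The runs on $G_j$ and $G_{j-1}$ coincide before time $\tau_j$.
\end{lemma}

{\it Proof.} Write $f=f_{j-1}$, $\tau=\tau_j$ and $\rho=e^{-\lambda/\tau}$.

{\it Choice of $\zeta_j$.} Let $\tilde f$ be a minimal extension of $f\bmod z^T$ at radius $1$, and let $\zeta_j$ maximize $|\tilde f|$ on $|z|=\rho$. This fixes $\beta=\beta_j$ and $\Omega_j$. By Lemma \ref{L1},
\[
|\tilde f(\zeta_j)|=\|\tilde f\|_\rho\ge\|f\|_{\rho,t}\ge\rho^t\langle f\rangle_t.
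\]
Let $h$ be a minimal extension of $f/\beta\bmod z^T$ at radius $1$. The function $\tilde f-\beta h$ is divisible by $z^T$ and equals $\tilde f(\zeta_j)$ at $\zeta_j$. Since $\|\beta\|_1=1$, it is bounded by $\langle f\rangle_T+\langle f/\beta\rangle_T\le2\langle f/\beta\rangle_T$. The Schwarz lemma gives
\begin{equation}\label{b0}
\langle f/\beta\rangle_T\ge\tfrac12\rho^{\,t-T}\langle f\rangle_t.
\end{equation}

{\it Choice of $b_j$.} For any real $b$, define $F^{(b)}$ by \eqref{F} with $b$ in place of $b_j$. Write the run on the corresponding plant as $w=d+F^{(b)}f^{(b)}$. For $b=0$ the plant is $G_{j-1}$, and $f^{(0)}=f/\beta$. All these plants agree modulo $z^\tau$, so their runs coincide before time $\tau$. The batch that contains time $\tau-1$ therefore has the same law and the same end for every $b$. By hypothesis, this law governs the input on $[\tau,T)$.

For $k<T$, the samples $y[k]$, $u[k]$ and $f^{(b)}[k]$ are polynomials in $b$ of degree at most $\lfloor k/\tau\rfloor$. This follows by induction on $k$. The second row of $w-d=F^{(b)}f^{(b)}$ expresses $y[k]$ through $f^{(b)}[l]$ with $l<k$ and $bf^{(b)}[l]$ with $l\le k-\tau$. The input $u[k]$ is independent of $b$ for $k<\tau$, and is a fixed affine function of $y[0],\ldots,y[k]$ for $\tau\le k<T$. The first row then determines $f^{(b)}[k]$, whose coefficient is nonzero and independent of $b$.

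By Chebyshev's inequality \cite{rivlin}, a real polynomial $\pi$ of degree at most $l$ satisfies $|\pi(0)|\le(3+2\sqrt2)^l\max_{[\eta,2\eta]}|\pi|$. Apply this to the image of $f^{(b)}\bmod z^T$ under a linear functional of norm one that attains $\langle f^{(0)}\rangle_T$. We obtain $b_j\in[\eta,2\eta]$ with $\langle f^{(b_j)}\rangle_T\ge6^{-T/\tau}\langle f/\beta\rangle_T$. Since $T-t\ge3T/4$ and $T\ge\tau$, inequality \eqref{b0} gives
\[
\langle f_j\rangle_T\ge e^{(3\lambda/4-\ln12)T/\tau}\langle f\rangle_t\ge e^{\lambda T/(2\tau)}\langle f\rangle_t,
\]
which is \eqref{grow}. $\Box$

\subsection{The Minimax Peak}
\begin{theorem}\label{T2}
There are absolute constants $\Gamma_0,\kappa_1,\kappa_3>0$ such that, for all $m,p\ge1$, $\Gamma\ge\Gamma_0$, $0<\epsilon\le1$ and $1\le r\le\infty$,
\begin{equation}\label{law}
\kappa_3\ln\Gamma\cdot\Phi_r(H)\ \le\ \ln\mathcal M_r\ \le\ \kappa_1\mu\ln(\mu\Gamma)\cdot\Phi_r(H).
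\end{equation}
The lower bound already holds when the disturbance is a single unit impulse at the input.
\end{theorem}

{\it Proof.} The upper bound is Theorem \ref{T1}. For the lower bound, put $\lambda=\kappa_2^{-1}\ln\Gamma$ and $H_1=\lambda/(32\epsilon)=H/(32\kappa_2)$. Take $\Gamma_0$ so large that $\lambda\ge32$, and hence $H_1\ge1$. Consider a learner with $r$ redesigns and finite worst-case peak $M$.

Let $d[0]=(\pm1,0)$ and $d[k]=0$ for $k\ge1$. Then $y[0]=0$, so $u[0]$ does not depend on the sign. Choose the sign so that $\langle f_0\rangle_1=|u[0]-d_u[0]|\ge1$. By Lemma \ref{L5}, every $G_j$ satisfies Assumption \ref{A1}, and $f_j=L(w-d)$. Lemma \ref{L1}(ii) therefore gives
\begin{equation}\label{conv}
\langle f_j\rangle_T\le2^j\Gamma\,Te^{\epsilon T}(M+1)\qquad(j\ge1,\ T\ge1).
\end{equation}

Start with $t_0=1$. As long as $t_{j-1}\le H_1$, put $\tau_j=4t_{j-1}$, and let $t_j$ be the first redesign time not smaller than $\tau_j$ in the run on $G_{j-1}$. Note that
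\begin{equation}\label{eps}
\epsilon\le\lambda/(32\,t_{j-1}).
\end{equation}
Such a redesign time exists. Otherwise Lemma \ref{L6} would apply with $t=t_{j-1}$ and every $T\ge\tau_j$, and by \eqref{eps} the bound \eqref{grow} would contradict \eqref{conv} for large $T$. Define $G_j$ by Lemma \ref{L6} with $t=t_{j-1}$ and $T=t_j$.

The time $t_j$ was chosen by the learner before time $\tau_j$. It thus remains a redesign time in the runs on $G_j$ and on all later plants. Since $t_j\ge4t_{j-1}$, the construction stops at a finite $J\le r$ with $t_J>H_1$.

Put $\Sigma=\sum_{j=1}^Jt_j/t_{j-1}$. Multiply the inequalities \eqref{grow}, and use \eqref{conv} and \eqref{eps} for $j=J$. This yields
\[
\frac{\lambda\Sigma}{8}\le J\ln2+\kappa_2\lambda+\ln t_J+\frac{\lambda\Sigma}{32}+\ln(M+1).
\]
We have $\Sigma\ge J$ and $\Sigma\ge\ln t_J\ge\ln(\lambda/32)$. If $\Gamma_0$ is large enough, the first three terms on the right sum to at most $\lambda\Sigma/32$. Hence $\ln(M+1)\ge\lambda\Sigma/16$, and $\ln M\ge\lambda\Sigma/32$. Finally, the inequality of arithmetic and geometric means gives
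\[
\Sigma\ge Jt_J^{1/J}\ge JH_1^{1/J}\ge\Phi_r(H)/(32\kappa_2).
\]
This proves the lower bound. $\Box$

\begin{remark}
For $r\le\ln H$ we have $\Phi_r(H)=rH^{1/r}$, and for larger $r$ it is of order $\ln H$. Fix $\Gamma\ge\Gamma_0$, $m$ and $p$, and let $\epsilon\to0$. Then
\[
\mathcal M_1=e^{\Theta(H)},\qquad \mathcal M_2=e^{\Theta(\sqrt H)},\qquad \mathcal M_\infty=H^{\Theta(1)}.
\]
A peak polynomial in $H$ is attainable if and only if $r=\Omega(\ln H)$. Beyond $\lceil\ln H\rceil$ redesigns, no deterministic adaptive controller improves the exponent of Algorithm \ref{alg} by more than a constant factor. The proof also shows that a learner with finite worst-case peak must, on some plant, redesign after time $H_1$. The learning time $O(H)$ in Theorem \ref{T1} is therefore of optimal order.
\end{remark}

\section{Analytical Example}
Theorem \ref{T2} does not cover learners that use random probing, or that collect data until a rank condition holds. An explicit family shows that the exponent $H^{1/r}$ persists for them when $r$ is small. A {\it randomized event-triggered learner} holds at each time an affine law \eqref{affine}, defined for all future times. After any observation it may replace this law, by a measurable rule that depends on the data and on a random seed. It may do so at most $r$ times after time $0$. Signals are again unscaled.

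\begin{theorem}\label{T3}
Let $\Gamma\ge2^{48}$, $0<\epsilon\le1$, $1\le r\le\Gamma^{1/16}-1$, and $Q=\lfloor(H/8)^{1/r}\rfloor\ge2$. For every randomized event-triggered learner with at most $r$ redesigns, there are a disturbance with $|d[k]|\le1$ and a plant of order $Q^r$ satisfying Assumption \ref{A1} such that
\[
\sup_k|w[k]|\ge\tfrac14\,\Gamma^{(Q-1)/8}
\]
with probability at least $1/2$.
\end{theorem}

{\it Proof.} Take $m=p=1$, as before, and consider the plants
\begin{equation}\label{AR}
y[k]=\sum_{j=0}^r\theta_j\,y[k-Q^j]+u[k-1]-d_u[k-1],\qquad|\theta_j|\le\Gamma^{1/4},
\end{equation}
starting at rest. Here $G=z/D$ with $D=1-\sum_j\theta_jz^{Q^j}$, and the order is $Q^r$ when $\theta_r\ne0$. The controller $K=(1-D)/z$ has closed-loop map $(D,z)^\top[1\ \ K]$. For $|z|\le R$, both $|1-D|$ and $|K|$ are at most $(r+1)\Gamma^{1/4}e^{\epsilon H/8}\le\Gamma^{7/16}$. The closed-loop gain is therefore at most $(4+\Gamma^{7/16})^2\le\Gamma$, and Assumption \ref{A1} holds.

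Draw the $\theta_j$ and $d_u[0]\in[-1,1]$ independently and uniformly, and set all other disturbance samples to zero. Then $y[0]=0$, and $|y[1]|=|u[0]-d_u[0]|\ge1/4$ with probability at least $3/4$.

Fix $j\le r$ and put $\tau=Q^j$. Condition on the seed, on $d_u[0]$, and on $\theta_0,\ldots,\theta_{j-1}$. This determines the run up to time $\tau$ and the law held at that time. Let $\hat y$ be the output that results if this law is kept until time $Q\tau$. It does not depend on $\theta_{j+1},\ldots,\theta_r$. By induction in \eqref{AR}, $\hat y[k]$ is a polynomial in $\theta_j$ of degree at most $\lfloor(k-1)/\tau\rfloor$. For $l\le Q-1$, the coefficient of $\theta_j^l$ in $\hat y[l\tau+1]$ is $y[1]$, because only the term $\theta_j\hat y[(l-1)\tau+1]$ can reach degree $l$.

By P\'olya's theorem \cite{aigner}, a monic polynomial of degree $l$ has modulus at most $\varrho^l$ on a real set of measure at most $4\varrho$. Take $l=Q-1$ and $\varrho=\Gamma^{1/8}$. Then
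\[
|\hat y[(Q-1)\tau+1]|\ge|y[1]|\,\Gamma^{(Q-1)/8}
\]
except with probability $2\Gamma^{-1/8}$. This holds for all $r+1$ values of $j$, except with probability $2\Gamma^{-1/16}\le1/4$.

At least one of the $r+1$ disjoint intervals $(Q^j,Q^{j+1}]$ contains no redesign, and on that interval $y=\hat y$. The stated bound thus holds with probability at least $1/2$ over all the randomness. By Fubini's theorem, it holds with probability at least $1/2$ over the seed for some fixed disturbance and some fixed plant with $\theta_r\ne0$. $\Box$

\begin{remark}
The family \eqref{AR} contains $G=z/(1-2z^{Q^r})$. For $r=1$, this plant has $\lfloor H/8\rfloor$ unstable poles, so a bound exponential in the order or in the number of unstable modes is exponential in $H$. With $\lceil\ln H\rceil$ redesigns, Algorithm \ref{alg} stabilizes the same family with peak $H^{O(\ln\Gamma)}$.
\end{remark}

\section{Conclusion}
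This note has determined the trade-off between controller redesigns and peak transient in learning to stabilize a DT plant of unknown order from one input-output trajectory. For deterministic batch learners, fixed input and output dimensions, and $\Gamma\ge\Gamma_0$, the minimax peak is $\Gamma^{\Theta(\Phi_r(H))}$. It is attained by applying the intermediate policies of a scale homotopy to the real plant. Each such policy slows the instability enough to make the next, longer experiment affordable. The constants have not been optimized, and the value of $\Gamma_0$ given by the proof is very large. The exact dependence on $m$ and $p$, and the factor $r$ in the exponent for randomized or event-triggered learners, are not settled here.

\begin{thebibliography}{99}
\bibitem{hewer} G.~Hewer, ``An iterative technique for the computation of the steady state gains for the discrete optimal regulator,'' {\em IEEE Trans. Autom. Control}, vol.~16, no.~4, pp.~382--384, 1971.

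\bibitem{lamperski} A.~Lamperski, ``Computing stabilizing linear controllers via policy iteration,'' in {\em Proc. 59th IEEE Conf. Decis. Control}, pp.~1902--1907, 2020.

\bibitem{perdomo} J.~C. Perdomo, J.~Umenberger, and M.~Simchowitz, ``Stabilizing dynamical systems via policy gradient methods,'' {\em arXiv:2110.06418}, 2021.

\bibitem{pang} Z.~Pang, S.~Tang, J.~Cheng, and S.~He, ``Scaling policy iteration based reinforcement learning for unknown discrete-time linear systems,'' {\em Automatica}, vol.~176, p.~112227, 2025.

\bibitem{lidong} D.~Li and J.~Dong, ``Output-feedback stabilizing policy iteration for convergence assurance of unknown discrete-time systems with unmeasurable states,'' {\em arXiv:2511.22160}, 2025.

\bibitem{chenhazan} X.~Chen and E.~Hazan, ``Black-box control for linear dynamical systems,'' in {\em Proc. Conf. Learning Theory}, pp.~1114--1143, 2021.

\bibitem{ghai} X.~Chen, U.~Ghai, E.~Hazan, and A.~Megretski, ``Robust online control with model misspecification,'' {\em arXiv:2107.07732}, 2021.

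\bibitem{hu} Y.~Hu, A.~Wierman, and G.~Qu, ``On the sample complexity of stabilizing LTI systems on a single trajectory,'' {\em arXiv:2202.07187}, 2022.

\bibitem{zhang1} Z.~Zhang, Y.~Nakahira, and G.~Qu, ``Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise,'' {\em arXiv:2406.00234}, 2024.

\bibitem{zhang2} Z.~Zhang, Y.~Nakahira, and G.~Qu, ``Stabilizing linear systems under partial observability: Sample complexity and fundamental limits,'' {\em arXiv:2503.16756}, 2025.

\bibitem{sun} H.~Sun and A.~Jadbabaie, ``Online learning for supervisory switching control,'' {\em arXiv:2603.14762}, 2026.

\bibitem{lee} W.~S. Lee, B.~D.~O. Anderson, R.~L. Kosut, and I.~M.~Y. Mareels, ``A new approach to adaptive robust control,'' {\em Int. J. Adapt. Control Signal Process.}, vol.~7, no.~3, pp.~183--211, 1993.

\bibitem{dgs} J.~C. Doyle, T.~T. Georgiou, and M.~C. Smith, ``The parallel projection operators of a nonlinear feedback system,'' {\em Syst. Control Lett.}, vol.~20, no.~2, pp.~79--85, 1993.

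\bibitem{furieri} L.~Furieri, Y.~Zheng, A.~Papachristodoulou, and M.~Kamgarpour, ``An input-output parametrization of stabilizing controllers: Amidst Youla and system level synthesis,'' {\em IEEE Control Syst. Lett.}, vol.~3, no.~4, pp.~1014--1019, 2019.

\bibitem{perchet} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg, ``Batched bandit problems,'' {\em Ann. Statist.}, vol.~44, no.~2, pp.~660--681, 2016.

\bibitem{glover} K.~Glover and D.~McFarlane, ``Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty,'' {\em IEEE Trans. Autom. Control}, vol.~34, no.~8, pp.~821--830, 1989.

\bibitem{foias} C.~Foias and A.~E. Frazho, {\em The Commutant Lifting Approach to Interpolation Problems}. Birkh\"auser, 1990.

\bibitem{kato} T.~Kato, {\em Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.

\bibitem{carleson} L.~Carleson, ``Interpolations by bounded analytic functions and the corona problem,'' {\em Ann. of Math.}, vol.~76, no.~3, pp.~547--559, 1962.

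\bibitem{garnett} J.~B. Garnett, {\em Bounded Analytic Functions}, revised 1st ed. Springer, 2007.

\bibitem{rivlin} T.~J. Rivlin, {\em Chebyshev Polynomials}, 2nd ed. Wiley, 1990.

\bibitem{aigner} M.~Aigner and G.~M. Ziegler, ``A theorem of P\'olya on polynomials,'' in {\em Proofs from THE BOOK}, 6th ed. Springer, 2018.
\end{thebibliography}
\end{document}
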